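# Cancellation axioms in logical preference theories: a complexity threshold at linear order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive logical conditional preference (LCP) theories can state axioms about the preference relation itself, at the price of exponential-time reasoning. If preferences are instead assumed to be additive, reasoning from a list of comparisons is linear programming. Between the two lie the cancellation axioms. Cancellation of order $k$ says that any $k$ comparisons made by a ranking agree with some additive utility.

This paper shows how large $k$ must be before reasoning becomes easier. Fix $0<\varepsilon,\delta<1$, and take a list of comparisons between outcomes on $N$ binary features. Deciding whether it extends to a strict ranking with cancellation of order $k$ is NEXPTIME-complete for $3\le k\le N^{1-\varepsilon}$ and $\Sigma_2^p$-complete for $k=\lfloor\delta N\rfloor$. In the first range, the Datalog dominance, consistency and optimality queries are EXPTIME-complete. The drop comes from a representation theorem: under cancellation of linear order, a ranking is the sign of a sum of polynomially many sines.

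## 1 Introduction

Cornelio, Loreggia and Saraswat [CLS15] express preferences as constraint Datalog programs, called LCP theories. The user writes clauses for a relation `d/2` on outcomes, and dominance `dom/2` is its transitive closure. When clause bodies may mention `dom/2`, they show that dominance and consistency are EXPTIME-complete and that optimality is in EXPTIME. They leave the search for more efficient special cases to future work.

A natural candidate consists of ground comparisons together with the axioms of additive utility. These axioms fit in one recursive clause:

```
d(S0,T0) :- comb(S0,T0,S1,T1,...,Sj,Tj),                     (1)
            dom(S1,T1), ..., dom(Sj,Tj).
```

Here $j=k-1$, and outcomes are vectors in $\{0,1\}^N$. The constraint `comb` says that all its arguments are outcomes and that $S_0-T_0=\sum_i c_i(S_i-T_i)$ for some reals $c_i\ge0$, not all zero. The rankings that satisfy (1) are those with *cancellation of order $k$*. Order $3$ amounts to mutual preferential independence of the features. Order $N+1$ amounts to additivity, and then dominance and consistency are polynomial.

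We ask how much of this assumption is needed to improve on the exponential bounds. Order $N^{1-\varepsilon}$ gives no improvement: all three Datalog queries remain EXPTIME-complete. Asking whether some ranking satisfies the theory, which is the original notion of satisfiability for CP-nets [BBD+04], is even NEXPTIME-complete.

At order $\delta N$, for any fixed $0<\delta<1$, satisfiability falls to the second level of the polynomial hierarchy and is complete for it. The reason is that every ranking with this much cancellation has the form
$$s\succ t\iff\sum_{j=1}^{J}\sin\big(\theta_j\cdot(s-t)\big)>0,\qquad J=N^{O(1/\delta)}.$$
Such a ranking need not be additive [Fis97], but it has a short description. At order $N^{1-\varepsilon}$ there are too many rankings for short descriptions to exist.

**Rest of the paper.** Section 2 reviews earlier work and the tools we use. Section 3 defines the theories and translates them into statements about vectors. Section 4 proves the representation theorem and the two lower bounds. Section 5 lists what remains open.

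## 2 Background

An *outcome* is a vector in $\{0,1\}^N$. A *ranking* is a strict linear order on outcomes. It is *additive* if, for some $w\in\mathbb R^N$, $s\succ t$ holds exactly when $w\cdot s>w\cdot t$. Differences of outcomes form the set $D=\{-1,0,1\}^N$.

### 2.1 Cancellation axioms

Kraft, Pratt and Seidenberg [KPS59] showed that preferential independence (de Finetti's axiom) does not imply additivity. They characterized additivity by cancellation conditions; see also Scott [Sco64]. We grade these conditions as Fishburn does [Fis96], by the number of distinct comparisons involved, and we use his description of a ranking as a subset of $D$. Order $N+1$ implies additivity, while for $N\ge6$ order $N-2$ does not [Fis97]. Ibeling et al. [IIMM23] use this hierarchy to show that the logic of comparative probability is not finitely axiomatizable.

That work concerns the logical strength of the axioms. We know of no published analysis of their computational cost as the order grows. The closest complexity results are for other models. Echenique [Ech14] proves that testing price and consumption data for separability is NP-complete. Mazowiecki and Pilipczuk [MP19] prove EXPTIME-completeness of reachability in bounded branching vector addition systems. Those systems also add bounded vectors, but control states select which additions are allowed. Clause (1) allows them all.

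### 2.2 Tools

A *succinct circuit* is a Boolean circuit whose gates are named by bit strings. It is given by a smaller circuit that computes the type and inputs of a gate from its name.

**Fact 1** ([Pap94, Section 20.1]). Satisfiability of succinct circuits is NEXPTIME-complete. For circuits without free inputs it is EXPTIME-complete.

**Fact 2** ([Sto76]). Given a 3-CNF formula and some of its variables, it is $\Sigma_2^p$-complete to decide whether these variables have an assignment with no satisfying extension.

**Fact 3** (lossless expanders [GUV09]). Fix $\varepsilon>0$. For $2\le k\le2^\ell$ there are $m\le\mathrm{poly}(\ell)$, $M\le\mathrm{poly}(\ell)\,k^{1+\varepsilon}$ and functions $\chi_1,\dots,\chi_m:\{0,1\}^\ell\to\{1,\dots,M\}$, uniformly computable in time $\mathrm{poly}(\ell)$, such that every $\Delta\subseteq\{0,1\}^\ell$ of size at most $k$ satisfies
$$\big|\{(j,\chi_j(\omega)):\omega\in\Delta,\ 1\le j\le m\}\big|\ \ge\ \tfrac{23}{24}\,m\,|\Delta|.$$
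By repeating the functions and rounding up, we may assume that $24$ divides $m$ and that $M$ is a power of two.

**Fact 4** (Littlewood–Offord inequality [Erd45]). A sum of $s$ nonzero integers with independent uniform signs takes any given value with probability at most $1/\sqrt s$.

## 3 Cancellation theories

**Definition 1.** A finite set of vectors is *$k$-pointed* if no nonempty subset of at most $k$ of them has a vanishing linear combination with positive coefficients. A ranking is *$k$-cancellative* if $\{s-t:s\succ t\}$ is $k$-pointed.

By Gordan's theorem, a set is $k$-pointed exactly when each of its subsets of size at most $k$ is positive under some linear form. We always assume $k\ge3$.

**Definition 2.** A *comparison* is a pair $(s,t)$ of distinct outcomes. For a list $E$ of comparisons, the theory $P_k(E)$ consists of the facts `d(s,t)` for $(s,t)\in E$, clause (1), and the clauses making `dom` the transitive closure of `d`. The list $E$ is *$k$-satisfiable* if some $k$-cancellative ranking contains it.

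The $k$-cancellative rankings are exactly those that satisfy (1), as one sees by moving one term of a vanishing combination to the other side.

There are three Datalog queries. *Dominance* asks whether `dom(s,t)` is derivable. *Consistency* asks whether no fact `dom(s,s)` is derivable. *Optimality* of $t$ asks whether no fact `dom(s,t)` with $s\ne t$ is derivable.

We also consider *entailment*: does $s\succ t$ hold in every $k$-cancellative ranking that contains $E$? For $s\ne t$ this says that $E\cup\{(t,s)\}$ is not $k$-satisfiable. Entailment and unsatisfiability therefore reduce to each other.

**Example 1** (from [KPS59]). A meal is a subset of five dishes, and a diner states
$$\{4\}\succ\{1,3\},\quad\{2,3\}\succ\{1,4\},\quad\{1,5\}\succ\{3,4\},\quad\{1,3,4\}\succ\{2,5\}.$$
This list is $3$-satisfiable. It is not $4$-satisfiable, because each dish occurs equally often on the two sides.

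An *orientation* of a symmetric set of vectors omits $0$ and contains exactly one member of each pair $\pm v$ with $v\neq0$. For nonzero $v\in D$, *the comparison $v$* is the pair $(v^+,v^-)$ of its positive and negative parts.

**Proposition 1.** *The rule $s\succ t\iff s-t\in C$ matches the $k$-cancellative rankings with the $k$-pointed orientations $C$ of $D$. Each such $C$ is* sum-closed: *if $u,v\in C$ and $u+v\in D$, then $u+v\in C$.*

*Proof.* The differences of a ranking include one of $\pm v$ for each nonzero $v\in D$, and a $k$-pointed set cannot include both. Conversely, an orientation defines a tournament on outcomes. A directed triangle would give three vectors of $C$ with sum zero, so the tournament is transitive. Finally, pointedness excludes both $u+v=0$ and $-(u+v)\in C$. ∎

Both lower bounds build rankings by breaking the ties of an additive utility, a method that goes back to [KPS59].

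**Proposition 2.** *Let $L$ be a subspace of $\mathbb R^N$. Every $k$-pointed orientation $C_0$ of $D\cap L$ extends to a $k$-pointed orientation of $D$.*

*Proof.* Choose $w\in L^\perp$ with $w\cdot v\ne0$ for all $v\in D\setminus L$. This only requires avoiding finitely many proper subspaces of $L^\perp$. Let $C=C_0\cup\{v\in D:w\cdot v>0\}$. Every term of a vanishing positive combination from $C$ is orthogonal to $w$, and so lies in $C_0$. ∎

## 4 Algorithmic properties

The input is $E$, together with the query if there is one. The order $k=k(N)\ge3$ is a fixed function computable in time polynomial in $N$.

**Theorem 1.** *Fix $0<\varepsilon,\delta<1$.*

*(a) If $k\le N^{1-\varepsilon}$ for all large $N$, then $k$-satisfiability is NEXPTIME-complete. Dominance, consistency and optimality for $P_k(E)$ are EXPTIME-complete.*

*(b) If $k=\lfloor\delta N\rfloor$ for all large $N$, then $k$-satisfiability is $\Sigma_2^p$-complete.*

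| | $3\le k\le N^{1-\varepsilon}$ | $k=\lfloor\delta N\rfloor$ | $k=N+1$ |
|---|---|---|---|
| Satisfiability | **NEXPTIME-complete** | **$\Sigma_2^p$-complete** | Polynomial |
| Entailment | **coNEXPTIME-complete** | **$\Pi_2^p$-complete** | Polynomial |
| Datalog dominance, consistency | **EXPTIME-complete** | in EXPTIME | Polynomial |

*Table 1. Complexity by order of cancellation. The first column and the first two entries of the second come from Theorem 1.*

The last column is classical. By Carathéodory's theorem, an $(N+1)$-pointed set is positive under a single linear form. For the same reason, $P_{N+1}(E)$ derives `dom(s,t)` exactly when $s-t$ is a nontrivial nonnegative combination of the differences in $E$. All three entries thus reduce to linear programming.

The exponential upper bounds are also direct. For $k\le N+1$, clause (1) has $2^{O(N^2)}$ ground instances, and each constraint is checked by linear programming. So the least model can be computed in exponential time, and a guessed ranking can be verified in exponential time.

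### 4.1 Short descriptions at linear order

The next proof counts zero sums with characters, as is usual in additive combinatorics. Its second half is the minimax and sampling argument known from boosting and threshold circuits [Fre95, GHR92].

**Theorem 2.** *Let $K\ge2$ be even. Let $C\subseteq D$ contain no $K$ vectors, repetitions allowed, with sum zero. Put*
$$\eta=\frac1{4K\,(K+1)^{N/K}},\qquad q=\lceil2\pi N/\eta\rceil,\qquad J=\lceil36N/\eta^2\rceil.$$
*Then there are $a_1,\dots,a_J\in\{0,\dots,q-1\}^N$ such that*
$$\frac1J\sum_{j=1}^J\sin\frac{2\pi\,a_j\cdot v}{q}\ \ge\ \frac\eta4\qquad\text{for all }v\in C.$$

*Proof.* Let $\mu$ be any probability distribution on $C$. For $\theta\in[0,2\pi]^N$ put $f(\theta)=\mathbb E_{v\sim\mu}\,e^{i\theta\cdot v}$, and let $\rho=\max_\theta|\operatorname{Im}f(\theta)|$. We first show that $\rho\ge\eta$.

The average of $f^K$ over $\theta$ is the probability that $K$ independent samples sum to zero, so it is $0$. The average of $|f|^K$ is the probability that two independent sums of $K/2$ samples coincide. Such a sum has at most $(K+1)^N$ possible values, so this average is at least $(K+1)^{-N}$.

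Every complex $z$ with $|\operatorname{Im}z|\le\rho$ satisfies
$$\operatorname{Re}z^K\ \ge\ \tfrac12|z|^K-\tfrac32(2K\rho)^K.$$
If $|z|\le2K\rho$, this follows from $\operatorname{Re}z^K\ge-|z|^K$. Otherwise $z=\pm|z|e^{i\varphi}$ with $|\varphi|\le\arcsin\frac1{2K}\le\frac\pi{4K}$. Since $K$ is even, $\operatorname{Re}z^K=|z|^K\cos K\varphi\ge\frac12|z|^K$.

Averaging the inequality for $z=f(\theta)$ gives $3(2K\rho)^K\ge(K+1)^{-N}$. As $3^{1/K}\le2$, we get $\rho\ge\eta$.

Because $\operatorname{Im}f$ is odd and periodic, some $\theta$ has $\mathbb E_\mu\sin(\theta\cdot v)\ge\eta$. Rounding $\theta$ to the grid $(2\pi/q)\mathbb Z^N$ changes each $\theta\cdot v$ by at most $\pi N/q\le\eta/2$. So for every $\mu$, some $a\in\{0,\dots,q-1\}^N$ has $\mathbb E_\mu\sin(2\pi a\cdot v/q)\ge\eta/2$.

By the minimax theorem, there is one distribution on the vectors $a$ under which $\sin(2\pi a\cdot v/q)$ has mean at least $\eta/2$ for every $v\in C$. Draw $J$ independent samples from it. By Hoeffding's inequality, the conclusion fails for a given $v$ with probability at most $e^{-J\eta^2/32}<3^{-N}$. A union bound finishes the proof. ∎

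*Proof of the upper bound in Theorem 1(b).* Let $C$ be a $k$-pointed orientation, and let $K$ be the largest even number not exceeding $k$. Then $1/\eta$, $q$ and $J$ are $N^{O(1/\delta)}$. The average in Theorem 2 is at least $\eta/4$ on $C$ and at most $-\eta/4$ on $-C$. Evaluating each sine to within $\eta/8$ therefore decides membership in $C$, so $C$ has a circuit of polynomial size.

Guess such a circuit. Then verify universally that it defines an orientation, that it accepts the differences in $E$, and that no set of at most $k$ accepted vectors has a vanishing positive combination. The last test is a linear program for each set. ∎

### 4.2 The lower bound at linear order

We construct a subspace that meets $D$ in only polynomially many prescribed vectors, whose short linear dependencies encode satisfying assignments. To reach every $\delta<1$, we lengthen the dependencies at a cost of little more than one feature per term. This needs a matrix of constant size, found by a random argument as in coin weighing [ER63].

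**Lemma 1.** *For every $\gamma>0$ there are an even $\beta\ge1/\gamma$ and a $\pm1$ matrix $A$, with $\beta$ columns and at most $\gamma\beta$ rows, with the following property. If $d\in\{-2,\dots,2\}^\beta$ and all entries of $Ad$ lie in $\{0,\pm1\}$, then $d$ is zero or a signed unit vector.*

*Proof.* Choose $\lfloor\gamma\beta\rfloor$ random rows. A vector whose only nonzero entry is $\pm2$ fails on every row.

Let $d$ have $s\ge2$ nonzero entries. It passes one row with probability at most $3/4$, since varying two signs spreads the sum over an interval of length at least $4$. By Fact 4 the probability is also at most $3/\sqrt s$. Fix $s_0$ with $(3/\sqrt{s_0})^\gamma<1/5$. The probability that some such $d$ passes all rows is at most
$$(5\beta)^{s_0}(3/4)^{\lfloor\gamma\beta\rfloor}+5^\beta(3/\sqrt{s_0})^{\lfloor\gamma\beta\rfloor},$$
which tends to $0$ as $\beta$ grows. ∎

Fix $\gamma$ with $\delta(1+4\gamma)<1$, and take $\beta$ and $A$ from the lemma.

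**The formula.** Start from an instance of Fact 2. Write $R$ for the constraint that exactly one of three literals is true. As usual, replace each clause $a\vee b\vee c$ by
$$R(\neg a,x_1,x_2)\wedge R(b,x_2,x_3)\wedge R(\neg c,x_3,x_4)$$
with fresh variables $x_i$. This preserves which assignments extend. Let the variables now be $y_1,\dots,y_r$, the first $n$ being the distinguished ones.

Take real unknowns $c_0$, $c_\lambda$ for each literal $\lambda$, and $z_1,\dots,z_n$. Consider the equations

- (i) $c_y+c_{\neg y}-c_0=0$, for each variable $y$;
- (ii) $c_\lambda+c_{\lambda'}+c_{\lambda''}-c_0=0$, for each constraint $R(\lambda,\lambda',\lambda'')$;
- (iii) $z_i-c_{y_i}+c_{\neg y_i}=0$, for $i\le n$.

Let $b=\max(n+1,2\beta)$. The index set $I$ is the disjoint union of $\{1,\dots,n\}$, *bundles* $G_0$ and $G_\lambda$ of size $b$ each, and a *padding* set of size $p$. The padding is split into groups of size $\beta$; we choose $p$ later.

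Let $\Lambda\subseteq\mathbb R^I$ be the subspace of vectors $z$ that equal a constant $c_\lambda$ on each $G_\lambda$, equal a constant $c_0$ on $G_0$ and the padding, and satisfy (i)–(iii). A nonzero vector of $\Lambda$ is nonzero on a whole bundle.

**The features.** Let $\psi_j(z)$ be the alternating sum of $z$ over the $j$th padding group. The *basic forms* are:

- $z_g-z_{g'}$, for distinct $g,g'$ in one bundle;
- the left sides of (i)–(iii), with each unknown $c$ replaced by a coordinate from its bundle, in all possible ways;
- $\psi=\sum_j\psi_j$.

Fix $g_0\in G_0$ and two disjoint $\beta$-tuples of distinct elements of $G_0$. There is one feature for each of the following forms:

1. the basic forms, and the sum and difference of any two basic forms with disjoint supports;
2. $z_g-z_{g_0}$, for each padding element $g$;
3. the entries of $A(z_{g_1}-z_{g'_1},\dots,z_{g_\beta}-z_{g'_\beta})^{\mathsf T}$, where $(g_i)$ is a padding group and $(g'_i)$ is either fixed tuple;
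4. $\psi_1+\dots+\psi_{j-1}\pm\psi_j$, for each $j$.

These forms define a linear map $\Phi:\mathbb R^I\to\mathbb R^N$. They vanish on $\Lambda$ and have coefficients in $\{0,\pm1\}$, so $\Phi(e_i)\in D$ for each unit vector $e_i$.

**Lemma 2.** *The kernel of $\Phi$ is $\Lambda$. The nonzero vectors of $D$ in the image of $\Phi$ are the $2|I|$ distinct vectors $\pm\Phi(e_i)$.*

*Proof.* Let $\Phi(z)\in D$. By item 1,

(∗) no two basic forms with disjoint supports are both nonzero at $z$.

On each bundle $z$ takes at most two values, which differ by $1$. By (∗), at most one bundle is nonconstant, and there one of the two values occurs only once. Call that element *exceptional*. Let $c_0$ and $c_\lambda$ be the majority values on the bundles.

Each equation (i) or (ii) has two copies with disjoint supports that avoid the exceptional element. They have the same value, which is $0$ by (∗). So some $z^0\in\Lambda$ has bundle values $c$. Put $d=z-z^0$; then $\Phi(d)=\Phi(z)$. For $i\le n$, $d_i$ is the value of any copy of (iii) that avoids the exceptional element, so $d_i\in\{0,\pm1\}$.

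On the padding, item 2 puts $d$ in $\{-2,\dots,2\}$. Apply item 3 with a tuple that avoids the exceptional element. By Lemma 1, $d$ is zero or a signed unit vector on each group. At most one group is nonzero, since item 4 would take the value $\pm2$ at the second.

Each nonzero entry of $d$ is now witnessed by a nonzero basic form. For an exceptional element $g$, use some $z_g-z_{g'}$. For a padding element, use $\psi$. For $i\le n$, use a copy of (iii) that avoids $g$ and $g'$. These forms have disjoint supports. By (∗), either $d=0$, or $d=\pm e_i$ and $\Phi(z)\ne0$.

This identifies the kernel and the vectors of $D$ in the image. They are distinct because $\Lambda$ has no nonzero vector with support of size at most $2$. ∎

*Proof of the lower bound in Theorem 1(b).* Let $E$ consist of the comparisons $\Phi(e_g)$, for $g$ in a bundle or in the padding. Put
$$k=p+(r+1)b+n.$$
There are at most $(1+4\gamma)p+N_0$ features, where $N_0$ is polynomial in the formula and independent of $p$. Choose a polynomially large multiple $p$ of $\beta$ with $\delta((1+4\gamma)p+N_0)\le p$. Then add features given by the zero form until $\lfloor\delta N\rfloor=k$. This is possible because $\delta<1$.

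By Lemma 2 and Propositions 1 and 2, $E$ is $k$-satisfiable exactly when, for some $\sigma\in\{\pm1\}^n$, the vectors $\Phi(e_g)$ and $\sigma_i\Phi(e_i)$ form a $k$-pointed set. For a given $\sigma$ this fails exactly when some nonzero $z\in\Lambda$ has support of size at most $k$, has all $c\ge0$, and has $\sigma_iz_i\ge0$ for all $i\le n$.

Read $\sigma$ as an assignment to $y_1,\dots,y_n$, with $+1$ for true. We claim that such a $z$ exists exactly when $\sigma$ has a satisfying extension.

Given an extension, let $c_0=1$, let $c_\lambda$ be the truth value of $\lambda$, and let $z_i=\sigma_i$. The support has size $k$.

Conversely, given $z$, the equations force $c_0>0$, so scale to $c_0=1$. By (i), each variable has a literal with $c_\lambda>0$. No variable has two, for then the support would have size at least $p+(r+2)b>k$. So $c$ is a truth assignment. It satisfies the formula by (ii) and extends $\sigma$ by (iii).

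Thus $E$ is $k$-satisfiable exactly when some $\sigma$ has no satisfying extension. ∎

### 4.3 The lower bound at sublinear order

**Theorem 3.** *Fix $0<\varepsilon<1$. From a succinct circuit $\mathcal G$ one can compute in polynomial time a list $E_0$ on $N$ features, a comparison $(s^*,t^*)$ and an integer $k\ge\max(3,N^{1-\varepsilon})$. With $E=E_0\cup\{(t^*,s^*)\}$, they have these properties.*

1. *$E_0$ is $k$-satisfiable. If $\mathcal G$ is satisfiable, then $E$ is $k$-satisfiable.*
2. *If $\mathcal G$ is unsatisfiable, then $E$ is not $3$-satisfiable. If in addition $\mathcal G$ has no free inputs, then $P_3(E_0)$ derives $\mathtt{dom}(s^*,t^*)$.*
3. *For every $j\ge3$, $t^*$ is optimal for $P_j(E_0)$ exactly when that theory does not derive $\mathtt{dom}(s^*,t^*)$.*

This time the subspace meets $D$ in exponentially many vectors, and their signs record the values of all the gates. An expander ensures that any $k$ of these signs agree with a linear form.

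#### Triples

Let $T$ be a set of triples of *atoms*, which are $n$-bit strings. Two atoms are named $\top$ and $\bot$. A set $U$ of atoms is *closed* if $a_1,a_2\in U$ and $(a_1,a_2,a_3)\in T$ imply $a_3\in U$. It is a *half-space* if $\top\in U$ and both $U$ and its complement are closed.

**Lemma 3.** *From $\mathcal G$ one can compute in polynomial time a circuit recognizing a nonempty $T$, such that some half-space omits $\bot$ exactly when $\mathcal G$ is satisfiable. If $\mathcal G$ has no free inputs and is false, every closed set containing $\top$ contains $\bot$.*

*Proof.* Use atoms for the literals $g,\bar g$ of each gate, and put $\bar\top=\bot$. Each gate $g$ other than a free input can be written as an equation $c=a\wedge b$, where $c\in\{g,\bar g\}$ and $a,b$ are literals or $\top$. Put into $T$:

- $(a,b,c)$, $(\bar a,\top,\bar c)$ and $(\bar b,\top,\bar c)$, for each equation;
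- $(g,\bar g,\top)$ and $(g,\bar g,\bot)$, for each gate;
- $(\bar o,\top,\bot)$, for the output gate $o$.

A half-space omitting $\bot$ contains exactly one literal of each gate, respects the equations, and contains $o$. Conversely, $\top$ and the true literals of a satisfying evaluation form such a half-space.

Without free inputs, induction on the gates puts every true literal into every closed set containing $\top$. If $\bar o$ is true, then $\bot$ follows. ∎

Let $\ell\ge3n$ bound the size of this circuit. Let $k=\ell^e$, for a constant $e$ chosen below. By increasing $\ell$ we may assume $3\le k\le2^\ell$. Take the functions $\chi_j$ of Fact 3, padding their inputs with zeros.

#### Registers

There are four *blocks* $B_0,\dots,B_3$. A *datum* for $B_0$ is an atom, and a datum for any other block is a triple in $T$. Data for two of $B_1,B_2,B_3$ *agree* if they are equal. Data for $B_0$ and $B_i$ agree if the atom is the $i$th entry of the triple.

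Each block has its own circuit, of fan-in at most two and size $\mathrm{poly}(\ell)$. It computes $\chi_1,\dots,\chi_m$ of the datum on separate output wires. For $i\ge1$ it also tests membership in $T$.

The block itself is a set of *registers*, each with its own set of possible values, called *places*.

- Each input wire has a *circuit register* with two places.
- Each gate has a circuit register. Its places are the correct assignments to the gate's input and output wires. For the output gate of the test for $T$, only accepting assignments are kept.
- Each $\chi_j$ has a *hash register*. Its $M$ places are the assignments to the output wires of $\chi_j$.

Places of distinct registers in one block *conflict* if they disagree on a wire. Places of input registers in different blocks conflict if they give different values to bits that agreement requires to be equal.

A datum selects one place in each register of its block; this set is its *encoding*. Two properties follow from the definitions.

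- **(R1)** Encodings are conflict-free. A conflict-free choice of places for all circuit registers and some hash registers of a block is part of the encoding of a unique datum.
- **(R2)** Encodings of agreeing data do not conflict. Encodings of data that do not agree conflict on their circuit registers.

#### States, configurations and moves

Each *state* $q$ has a set $R(q)$ of *live* registers. Five states are *hubs*, with $R(h_i)=B_i$ for $0\le i\le3$ and $R(h_4)=B_1\cup B_2$. Order each of these sets with the circuit registers first. In $R(h_4)$, let the hash registers of $B_1$ and $B_2$ alternate.

Eight directed paths, called *links*, join the hubs. There is one in each direction between $h_0$ and each of $h_1,h_2,h_3$, and one in each direction between $h_3$ and $h_4$. Their inner states are distinct.

On the link from $h$ to $h'$, *active steps* first add the registers of $R(h')$ one at a time, in order. Further active steps then remove those of $R(h)$ in reverse order. Before, between and after the active steps are runs of $k+1$ *idle steps*, which leave the live set unchanged.

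At each state of a link, therefore, the live registers are all those of one end and an initial segment of those of the other. Fix such a fully live end and call it the *anchor* of the state. A hub is its own anchor.

Let $Q$ be the set of states other than $h_4$. Define *types* in $\mathbb R^Q$ by
$$\tau(q)=e_q\quad(q\in Q),\qquad\tau(h_4)=e_{h_1}+e_{h_2}.$$
A step $p\to q$ has type $\tau(q)-\tau(p)$.

For a register $r$, let $\lambda_r(x)$ be the sum of $x_q$ over the $q\in Q$ at which $r$ is live. For every state $q$, including $h_4$, $\lambda_r(\tau(q))$ is $1$ if $r$ is live at $q$ and $0$ otherwise. With $y$ indexed by places, put
$$V=\Big\{(x,y):\ \sum_{\pi\in r}y_\pi=\lambda_r(x)\text{ for every register }r\Big\}.$$

Let $S\subseteq V$ consist of two kinds of vectors.

- A *configuration* is $(\tau(q),y)$, where $y$ is the indicator of a conflict-free choice of one place for each register live at $q$.
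- A *move* for a step $p\to q$ is $(\tau(q)-\tau(p),y)$. Here $y=0$ for an idle step. If the step adds or removes $r$, then $y=e_\pi$ or $y=-e_\pi$ respectively, for any $\pi\in r$.

Different states and steps have types with different supports, so $S$ and $-S$ are disjoint. Write $[h_i,\omega]$ for the configuration at $h_i$ that encodes $\omega$. For $\omega\in T$,
$$[h_4,\omega]=[h_1,\omega]+[h_2,\omega].\tag{2}$$

#### Features

Let $H$ be the graph on $Q$ that joins two states if some type is nonzero on both. Let $q_1,q_2$ be the two states adjacent to $h_4$. The edges of $H$ are the steps that avoid $h_4$ and the edges of the triangles $\{q_j,h_1,h_2\}$. There are no other triangles, and all degrees are at most $6$.

The non-adjacent pairs of $H$ can be covered by $O(\log|Q|)$ independent sets (compare [Alo86]). To construct them, colour $H$ greedily with $37$ colours so that states within distance two get different colours. Any two colour classes induce a graph of degree at most one; number its components in binary. For each bit position and each bit value, take the states of the first class whose component has that bit, together with those of the second class whose component does not. These sets and the colour classes form the cover.

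The *tests* are the following linear forms on $V$.

- **(T1)** Each $x_q$; the sum $x_p+x_q$ for each edge of $H$ other than $h_1h_2$; the form $x_{h_1}-x_{h_2}$; and the forms $x_{q_j}\pm(x_{h_1}-x_{h_2})$.
- **(T2)** $x_{p_1}+\dots+x_{p_{j-1}}\pm x_{p_j}$, for each set $\{p_1,p_2,\dots\}$ of the cover and each $j$.
- **(T3)** $y_\pi$ and $2y_\pi-\lambda_r(x)$, for each register $r$ and place $\pi\in r$.
- **(T4)** $y_\pi+y_{\pi'}$, for each conflicting pair.

Each test $\varphi$ gives two features, $\varphi$ and $-\varphi$. Together they define an injective linear map $\Phi:V\to\mathbb R^N$.

There are at most $k\,\mathrm{poly}(\ell)$ states and $k^{1+\varepsilon}\mathrm{poly}(\ell)$ places. Every conflict involves one of the $\mathrm{poly}(\ell)$ places of the circuit registers. Hence $N\le k^{1+\varepsilon}\ell^c$, where $c$ depends only on $\varepsilon$. Choosing $e=\lceil c/\varepsilon^2\rceil$ gives
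$$N^{1-\varepsilon}\le k^{1-\varepsilon^2}\ell^c\le k.$$

**Lemma 4.** *For $v\in V$, $\Phi(v)\in D$ if and only if $v=0$ or $v\in\pm S$.*

*Proof.* We first check the tests on $S$. A type that is nonzero at both ends of an edge of $H$ has opposite signs there, except on $h_1h_2$, where it has equal signs. A type that is nonzero at $q_j$ has $x_{h_1}=x_{h_2}$. This handles (T1). The support of a type is a clique and meets an independent set at most once, which handles (T2). Tests (T3) and (T4) take values in $\{0,\pm1\}$ by the definitions of configurations and moves.

Now let $\Phi(x,y)\in D$, so that $x$ and $y$ have entries in $\{0,\pm1\}$. If $x$ had two nonzero entries in a set of the cover, a test (T2) ending at the second nonzero entry would equal $\pm2$. So the support of $x$ is a clique of $H$, and the two-term tests in (T1) fix its relative signs. The vectors $\pm(e_{q_j}-e_{h_i})$ with $i\in\{1,2\}$ fail a three-term test. What remains is $0$ and the types, up to sign.

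Negating $v$ if necessary, assume that $x$ is $0$ or a type. Then each $\lambda_r(x)$ lies in $\{0,\pm1\}$, and (T3) forces $y_\pi\in\{0,\lambda_r(x)\}$ for $\pi\in r$. By the definition of $V$, the restriction of $y$ to $r$ is $\lambda_r(x)$ times a unit vector.

So $x=0$ gives $v=0$, and the type of a step gives a move. The type of a state gives a configuration, by (T4). ∎

Let $E_0$ consist of the comparison $\Phi([h_0,\top])$ and the comparisons $\Phi(v)$ for all moves $v$. There are polynomially many moves. Let $(s^*,t^*)$ be the comparison $\Phi(v^*)$, where $v^*=[h_0,\bot]$.

#### From preferences to half-spaces

**Lemma 5.** *Let $C\subseteq D$ be sum-closed and contain the differences in $E_0$. Then $U=\{a:\Phi([h_0,a])\in C\}$ is closed and contains $\top$. If $C$ is also an orientation, then $U$ is a half-space.*

*Proof.* Call $v$ *positive* if $\Phi(v)\in C$. Take a link and agreeing data for its two ends. By (R1) and (R2), restricting the two encodings to the live registers gives a configuration at every state of the link. Consecutive configurations differ by a move, and all of them map into $D$. So if the first is positive, the last is too.

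Links run in both directions. Hence, for $\omega=(a_1,a_2,a_3)\in T$ and $i=1,2,3$, the vector $[h_i,\omega]$ is positive exactly when $a_i\in U$. Likewise $[h_4,\omega]$ is positive exactly when $a_3\in U$.

Equation (2) now shows that $U$ is closed. If $C$ is an orientation, the negative of (2) shows that the complement is closed. ∎

#### From half-spaces to rankings

The next proof stores a value at most of the expander neighbours of each datum, and lets these places outweigh the others. This storage idea comes from [UW87, BMRV02].

**Lemma 6.** *For every half-space $U$, the set $\pm S$ has a $k$-pointed orientation that contains all moves, and that contains $[h_0,a]$ exactly when $a\in U$.*

*Proof.* Put $\mu_0(a)=1$ for $a\in U$, and $\mu_0(a)=-1$ otherwise. For $\omega=(a_1,a_2,a_3)\in T$, choose $\mu_1(\omega),\mu_2(\omega),\mu_3(\omega)\in\{\pm1,\pm2\}$ such that $\mu_i(\omega)$ has sign $\mu_0(a_i)$ and
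$$\mu_3(\omega)=\mu_1(\omega)+\mu_2(\omega).$$
This is possible. If $a_1,a_2$ are on the same side of $U$, then so is $a_3$, and both summands get magnitude $1$. Otherwise the summand on the side of $a_3$ gets magnitude $2$ and the other gets magnitude $1$. Put $\mu_4=\mu_3$. Agreeing data at the two ends of a link have $\mu$-values of the same sign.

Give each configuration $v$ the sign $\sigma(v)$ of $\mu_i(\omega)$, where $h_i$ is its anchor and $\omega$ is the datum encoded there. The orientation consists of the moves and the vectors $\sigma(v)v$. Let $X$ be a set of at most $k$ of its members. We construct a form $\alpha\cdot x+w\cdot y$ that is positive on $X$.

*Weights on places.* For $0\le i\le3$, consider the configurations occurring in $X$ at which all circuit registers of $B_i$ are live. Let $\Delta_i$ be the set of their data for $B_i$, so $|\Delta_i|\le k$. By Fact 3 and Hall's theorem, each $\omega\in\Delta_i$ can be assigned $23m/24$ of its own $m$ hash places, with no place assigned twice. Give these places weight $w_\pi=\mu_i(\omega)$. All unassigned places get weight $0$.

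Let $v=(x,y)$ be a configuration occurring in $X$. First compute $\sigma(v)\,w\cdot y$ as if each of its hash places carried the $\mu$-value of its own datum. The anchor contributes at least $m$.

The initial segment from the other end contributes $0$ if it has no hash register. Otherwise all its circuit registers are live, so its datum agrees with that of the anchor. Its hash places then contribute positive terms, taken singly or, for $h_4$, in pairs. At most one unpaired place is left, and it contributes at least $-2$.

The true weights differ from these on at most $m/24$ places in each of at most three blocks, and by at most $4$ each time. Therefore
$$\sigma(v)\,w\cdot y\ \ge\ m-2-m/2\ \ge\ 10.$$

*Weights on states.* Consider the graph formed by the steps of the moves in $X$. It has at most $k$ edges, so it contains no complete idle run. Each component is therefore a tree with at most one hub and at most one active step.

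On each component, set $\alpha=0$ at the hub, or at any one state if there is no hub. Extend $\alpha$ so that it increases by $1/k$ along idle steps and by $3$ along active steps. Set $\alpha=0$ at all other states. Then $|\alpha_q|\le4$. Since $\alpha$ vanishes at all hubs, $\alpha\cdot\tau(q)=\alpha_q$ holds for every state, including $h_4$.

The resulting form equals $1/k$ on the idle moves in $X$. It is at least $3-2$ on the active moves, and at least $10-4$ on the signed configurations. ∎

*Proof of Theorem 3.* By Lemma 4, $\Phi$ carries the orientation of Lemma 6 to a $k$-pointed orientation of $D\cap\Phi(V)$. Propositions 1 and 2 turn it into a $k$-cancellative ranking. This ranking contains $E_0$, and it contains $E$ if $\bot\notin U$. The set of all atoms is always a half-space. With Lemma 3, this proves part 1.

A $3$-cancellative ranking containing $E$ gives a half-space omitting $\bot$, by Proposition 1 and Lemma 5. So $\mathcal G$ is satisfiable in that case. In $P_3(E_0)$, clause (1) makes derivability depend only on differences, and makes the set of derivable differences sum-closed. If $\mathcal G$ has no free inputs and is false, Lemmas 3 and 5 put $\Phi(v^*)$ in that set. This proves part 2.

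For part 3, suppose that $\mathtt{dom}(s,t^*)$ is derivable with $s\ne t^*$. Derivable differences lie in the subspace $\Phi(V)$, so $s-t^*=\Phi(v)$ for some $v\in\pm S$.

If a test $\varphi$ vanishes at $v^*$, then $t^*$ is $0$ on both features $\varphi$ and $-\varphi$. Since $s\ge0$, this forces $\varphi(v)=0$. Every coordinate is a test, so the support of $v$ lies in that of $v^*$, and hence $v=\pm v^*$. The feature $x_{h_0}$, on which $t^*$ is $0$, excludes the minus sign. Thus $s=s^*$. ∎

*Proof of Theorem 1(a).* The upper bounds were given after Table 1. In Theorem 3 we can make $N$ exceed any constant by increasing $\ell$. The prescribed order $k(N)$ then lies between $3$ and the $k$ of that theorem. So $E$ is $k(N)$-satisfiable exactly when $\mathcal G$ is satisfiable.

Now let $\mathcal G$ have no free inputs. If it is false, then $P_{k(N)}(E_0)$ derives $\mathtt{dom}(s^*,t^*)$, so $t^*$ is not optimal there and $P_{k(N)}(E)$ is inconsistent.

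If $\mathcal G$ is true, the ranking that contains $E$ is a model of both theories, and so it contains every derivable fact. Then $\mathtt{dom}(s^*,t^*)$ is not derivable, $t^*$ is optimal for $P_{k(N)}(E_0)$, and $P_{k(N)}(E)$ is consistent. Fact 1 completes the proof. ∎

The threshold also shows in the number of rankings, with no complexity assumption.

**Corollary 1.** *For fixed $0<\delta<1$, there are at most $2^{N^{O(1/\delta)}}$ rankings with cancellation of order $\lfloor\delta N\rfloor$. For fixed $0<\varepsilon<1$ there is $\gamma>0$ such that, for infinitely many $N$, at least $2^{2^{N^\gamma}}$ rankings have cancellation of order $\lfloor N^{1-\varepsilon}\rfloor$.*

*Proof.* The vectors $a_1,\dots,a_J$ of Theorem 2 determine the ranking, which gives the first bound. For the second, apply the construction to $T=\{(\top,\top,\top)\}$. Then $N$ is polynomial in $n$. Each of the $2^{2^n-1}$ sets containing $\top$ is a half-space, and Lemma 6 gives a different ranking for each. ∎

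## 5 Conclusion and future work

The exponential bounds for recursive LCP theories cannot be improved by restricting to ground comparisons and cancellation of order $N^{1-\varepsilon}$. At order $\delta N$, rankings acquire short descriptions, and satisfiability and entailment are complete for the second level of the polynomial hierarchy.

Several cases remain open. Theorem 1 does not classify orders such as $N/\log N$ or $N-\log N$. At linear order we have not determined the complexity of Datalog derivability, as opposed to entailment. Finally, the comparisons in our reductions involve many features at once, so they do not settle the tree-structured cases left open in [CLS15].

## References

[Alo86] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6, 1986.

[BBD+04] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21:135–191, 2004.

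[BMRV02] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.* 31, 2002.

[CLS15] C. Cornelio, A. Loreggia, and V. Saraswat. Logical conditional preference theories. arXiv:1504.06374, 2015.

[Ech14] F. Echenique. Testing for separability is hard. arXiv:1401.4499, 2014.

[ER63] P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.

[Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[Fis96] P. C. Fishburn. Finite linear qualitative probability. *J. Math. Psychology* 40:64–77, 1996.

[Fis97] P. C. Fishburn. Failure of cancellation conditions for additive linear orders. *J. Combin. Designs* 5:353–365, 1997.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.

[GHR92] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity* 2, 1992.

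[GUV09] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56(4), 2009.

[IIMM23] D. Ibeling, T. Icard, K. Mierzewski, and M. Mossé. Probing the quantitative-qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

[KPS59] C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Ann. Math. Statist.* 30:408–419, 1959.

[MP19] F. Mazowiecki and M. Pilipczuk. Reachability for bounded branching VASS. In *Proc. CONCUR*, 2019.

[Pap94] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[Sco64] D. Scott. Measurement structures and linear inequalities. *J. Math. Psychology* 1:233–247, 1964.

[Sto76] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.

[UW87] E. Upfal and A. Wigderson. How to share memory in a distributed system. *J. ACM* 34, 1987.
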